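\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{booktabs}
\usepackage{tikz}
\usetikzlibrary{arrows}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tow}{tow}

\title{An impossibility theorem for paired comparisons \\ at every distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When objects are ranked from incomplete paired comparisons, a theorem of Csat\'o shows that self-consistency does not allow the order of two objects to be decided by their own matches alone. We prove that no fixed amount of looking ahead helps: for every radius $\rho$, if the number $n$ of objects is large enough, the comparisons within distance $\rho$ of two objects cannot always determine their order. No further axiom is needed, and the result holds on cycles with a single decisive match. If the number of opponents is bounded by a constant (at least two), the smallest radius compatible with self-consistency is of order $\log^* n$; without this bound it is $O(\log^7 n)$. For neutral methods it is exactly $\lfloor n/2 \rfloor$. If the whole schedule may be used and neutrality is not required, the results of the two objects and of their opponents are enough.

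\medskip
\noindent\textbf{\emph{JEL} classification number}: C44, D71

\noindent\textbf{\emph{MSC} class}: 05C15, 91B14
\end{abstract}

\section{Introduction}

In a Swiss-system tournament, and in many other applications of paired comparisons, the objects to be ranked have met different opponents. Two requirements then pull in opposite directions. \emph{Self-consistency} \citep{CS97} asks that better results, or the same results against higher ranked opponents, be rewarded. \emph{Independence of irrelevant matches} \citep{Rub80,GHL14} asks that the order of two objects be unaffected by matches in which neither takes part. \citet[Theorem~3.1]{Csa19a} proved, with an example on four objects, that no scoring procedure has both properties.

The offending match in that example is played between opponents of the two objects. Practical tie-breaking rules, such as the Buchholz score in chess, already use these matches, so the theorem says nothing about them. It leaves open whether self-consistency can be reached by looking two, three, or a hundred steps away.

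Our main result, Theorem~\ref{ThMain}, gives a negative answer. For every $\rho$ and every sufficiently large number $n$ of objects, each self-consistent procedure strictly reverses the order of some two objects when only comparisons at distance at least $\rho$ from both of them are changed. As in the original axiom, a change may concern both the number and the outcome of the matches. Thus independence of irrelevant matches can be replaced in the impossibility theorem by any member of an infinite chain of weaker axioms, with no new axiom added.

The price is that $n$ has to be a tower of exponentials of height linear in $\rho$. We show that such growth is unavoidable when the number of opponents is bounded (Theorem~\ref{ThUpper}). It is caused entirely by procedures that exploit the names of the objects: under neutrality, the impossibility holds if and only if $n \geq 2\rho+2$ (Theorem~\ref{ThNeutral} and Proposition~\ref{PrLS}). We also show that, without neutrality or a similar axiom, changes in the schedule are indispensable for every $\rho \geq 2$ (Theorem~\ref{ThResults}).

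The closest earlier work is \citet{Csa19a}. The weakenings of independence studied there rest on the macrovertices of \citet{Che94} and lead to possibility results. \citet{Csa19b} shows that self-consistency also conflicts with order preservation, an axiom about sums of tournaments, and observes that it implies neither neutrality nor symmetry. \citet{AT08} obtain related impossibilities for directed graphs with a different independence axiom, while \citet{BPP16} study the limits of local information for one particular method, PageRank. Some of our tools come from distributed computing. The counting step of Theorem~\ref{ThMain} is the argument of \citet{Lin92}, in the form given by \citet{LS14}. Theorem~\ref{ThUpper} uses the colourings of \citet{Lin92} and \citet{RG20}, processed one colour at a time as in \citet{AGLP89}.

Section~\ref{Sec2} fixes the notation. Section~\ref{Sec3} introduces the axioms and proves the negative results. Section~\ref{Sec4} shows how far they are sharp, and Section~\ref{Sec5} concludes.

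\section{Preliminaries} \label{Sec2}

We work in the model of \citet{Csa19a}, identifying the objects with their indices.

\subsection{The ranking problem}

Let $N=\{1,\dots,n\}$, $n \geq 2$. A \emph{ranking problem} is a triple $P=(N,R,M)$. The \emph{matches matrix}, or \emph{schedule}, $M=[m_{ij}]$ is symmetric, with nonnegative integer entries and zero diagonal. The \emph{results matrix} $R=[r_{ij}]$ is real and skew-symmetric, and $|r_{ij}| \leq m_{ij}$. The set of all such problems is $\mathcal{R}^n$.

Object $k$ is an \emph{opponent} of $i$ if $m_{ik}>0$. For $U \subseteq N$, put $m(i,U)=\sum_{k \in U} m_{ik}$, and let $d_i=m(i,N)$. The \emph{comparison graph} $G$ joins each object to its opponents. Paths, components and the distance $\dist$ refer to $G$.

A problem is \emph{balanced} if all $d_i$ are equal, \emph{unweighted} if all $m_{ij} \leq 1$, and \emph{extremal} if all $|r_{ij}| \in \{0,m_{ij}\}$. In an unweighted problem, a match with $r_{ij}=1$ is a \emph{win} of $i$, and a match with $r_{ij}=0$ is a \emph{draw}. Two subsets of $\mathcal{R}^n$ will be needed:
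\begin{itemize}
\item $\mathcal{R}^n_\Delta$ consists of the problems in which every object has at most $\Delta$ different opponents;
\item $\mathcal{C}^n$ consists of the unweighted problems in which $G$ is a cycle through all objects, one match is a win, and the others are draws.
\end{itemize}
The problems in $\mathcal{C}^n$ are connected, balanced, unweighted and extremal, and $\mathcal{C}^n \subseteq \mathcal{R}^n_2$.

Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$. The \emph{iterated logarithm} $\log^* n$ is the smallest $k$ with $\tow(k) \geq n$.

\subsection{Rankings and ranking methods}

A \emph{ranking} is a complete and transitive relation $\succeq$ on $N$, with strict part $\succ$ and ties $\sim$. Its \emph{classes} are the equivalence classes of $\sim$. A set $U$ is an \emph{upper set} if $j \in U$ and $i \succeq j$ imply $i \in U$. A \emph{refinement} of a ranking keeps all its strict relations and may break some ties. Upper sets remain upper sets after a refinement.

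A \emph{scoring procedure} on a domain $\mathcal{D} \subseteq \mathcal{R}^n$ is a function $f:\mathcal{D} \to \mathbb{R}^n$. It ranks $i \succeq j$ in $P$ if $f_i(P) \geq f_j(P)$. Every ranking can be represented by scores, so a procedure may be defined by giving its rankings.

The \emph{row sum} of $i$ is $s_i=\sum_k r_{ik}$. Let $L=\operatorname{diag}(d_1,\dots,d_n)-M$. The \emph{least squares} scores are the unique solution $q$ of $Lq=s$ that sums to zero on each component.

\section{The impossibility results} \label{Sec3}

We first grade the independence axiom by distance, then recall self-consistency, and finally show that the two conflict at every grade.

\subsection{Independence of remote matches}

\begin{definition}
Let $\emptyset \neq Y \subseteq N$ and let $\rho \geq 1$ be an integer. Problems $(N,R,M)$ and $(N,R',M')$ are \emph{$\rho$-equivalent at $Y$} if $r_{k\ell}=r'_{k\ell}$ and $m_{k\ell}=m'_{k\ell}$ for all $k,\ell \in N$ with $\dist(k,Y)<\rho$.
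\end{definition}

By induction on $t$, the set of objects at distance $t$ from $Y$ is then the same in the two problems for every $t \leq \rho$. Hence it does not matter in which problem the distance is measured.

\begin{axiom}
\emph{Independence of remote matches} ($IRM(\rho)$):
whenever two problems $P,P'$ of the domain are $\rho$-equivalent at $\{i,j\}$, we have $f_i(P) \geq f_j(P) \iff f_i(P') \geq f_j(P')$.
\end{axiom}

\begin{axiom}
\emph{Independence of remote results} ($IRR(\rho)$):
the same condition is required only if $P$ and $P'$ have the same matches matrix.
\end{axiom}

We call $\rho$ the \emph{radius}. On $\mathcal{R}^n$, remote comparisons can be changed one pair at a time, so $IRM(1)$ is exactly independence of irrelevant matches ($IIM$). Radius two admits the matches of the opponents, radius three also those of their opponents, and so on. Therefore
\[
IIM \iff IRM(1) \implies IRM(2) \implies IRM(3) \implies \cdots,
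\]
and $IRM(\rho)$ implies $IRR(\rho)$.

Two standard properties \citep[see][]{GHL14} will appear later. Neither is used in the main theorem.

\begin{axiom}
\emph{Neutrality} ($NEU$): relabelling the objects of a problem relabels its ranking in the same way.
\end{axiom}

\begin{axiom}
\emph{Symmetry} ($SYM$): all objects are tied in every connected problem with $R=0$.
\end{axiom}

Symmetry is usually imposed on unconnected problems too. Throughout this paper it has the weaker meaning above.

\subsection{Self-consistency}

\begin{definition}
Fix a problem $(N,R,M)$ and scores $f \in \mathbb{R}^n$. Object $i$ \emph{dominates} $j$ if there are unweighted problems $(N,R^{(p)},M^{(p)})$, $1 \leq p \leq \max_{k,\ell} m_{k\ell}$, with $R=\sum_p R^{(p)}$ and $M=\sum_p M^{(p)}$, and bijections $g_p$ from the opponents of $i$ to the opponents of $j$ in the $p$th problem, such that
\[
r^{(p)}_{ik} \geq r^{(p)}_{j g_p(k)} \qquad \text{and} \qquad f_k \geq f_{g_p(k)}
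\]
for every $p$ and every $k$ in the domain of $g_p$. The domination is \emph{strict} if one of these inequalities is strict.
\end{definition}

\begin{axiom}
\emph{Self-consistency} ($SC$) \citep{CS97,Csa19a}:
in every problem $P$ of the domain, with the scores $f(P)$, if $i$ dominates $j$, then $f_i(P) \geq f_j(P)$, and if $i$ strictly dominates $j$, then $f_i(P)>f_j(P)$.
\end{axiom}

Our negative results use unweighted problems, where the decomposition is trivial. Our positive results use domination only through the following observation.

\begin{lemma} \label{LeDom}
If $i$ dominates $j$, then $d_i=d_j$, $s_i \geq s_j$, and $m(i,U) \geq m(j,U)$ for every upper set $U$ of the ranking given by $f$. If the domination is strict, then at least one of these inequalities is strict.
\end{lemma}

\begin{proof}
The bijections give $d_i=d_j$, and summing the results gives $s_i \geq s_j$. If $g_p(k) \in U$, then $k \in U$, so $m(i,U) \geq m(j,U)$. A strictly better result gives $s_i>s_j$. If $f_k>f_{g_p(k)}$, then $m(i,U)>m(j,U)$ for $U=\{\ell: f_\ell \geq f_k\}$.
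\end{proof}

It will be combined with summation by parts. If the numbers $w_k$, $k \in Q$, sum to zero and the numbers $u_k$, $k \in Q$, take the values $\theta_1>\dots>\theta_p$, then
\begin{equation} \label{EqAbel}
\sum_{k \in Q} w_k u_k = \sum_{\ell=1}^{p-1} (\theta_\ell-\theta_{\ell+1}) \sum_{k \in Q:\, u_k \geq \theta_\ell} w_k .
\end{equation}

\subsection{The connection of independence of remote matches and self-consistency}

\begin{figure}[htbp]
\centering
\caption{The ranking problem of Example~\ref{ExCycle} for $n=8$ (the arrow is the win)}
\label{Fig1}
\medskip
\begin{tikzpicture}[>=triangle 45, every node/.style={draw,rectangle}]
\node (u1) at (0,2) {$y_{a_1}$};
\node (u2) at (2.5,2) {$z_{a_2}$};
\node (u3) at (5,2) {$y_{a_3}$};
\node (u4) at (7.5,2) {$z_{a_4}$};
\node (v1) at (0,0) {$z_{a_1}$};
\node (v2) at (2.5,0) {$y_{a_2}$};
\node (v3) at (5,0) {$z_{a_3}$};
\node (v4) at (7.5,0) {$y_{a_4}$};
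\draw (u4) -- (u3) -- (u2) -- (u1) -- (v1) -- (v2) -- (v3) -- (v4);
\draw[->] (v4) -- (u4);
\end{tikzpicture}
\end{figure}

\begin{example} \label{ExCycle}
Let $n \geq 4$ and $h=\lfloor n/2 \rfloor$. For $1 \leq a \leq h$, \emph{pair $a$} consists of the objects $y_a=2a-1$ and $z_a=2a$. For a permutation $\pi=(a_1,\dots,a_h)$ of $\{1,\dots,h\}$, the problem $P_\pi$ has the following matches (see Figure~\ref{Fig1}):
\begin{itemize}
\item for $1 \leq t<h$, $y_{a_t}$ draws with $z_{a_{t+1}}$, and $z_{a_t}$ draws with $y_{a_{t+1}}$;
\item $y_{a_h}$ wins against $z_{a_h}$;
\item if $n$ is even, $y_{a_1}$ draws with $z_{a_1}$; if $n$ is odd, both draw with object $n$.
\end{itemize}
The graph consists of two paths joined at both ends, so $P_\pi \in \mathcal{C}^n$. Both members of pair $a_t$ are at distance $|t-t'|$ from pair $a_{t'}$. For odd $n$, object $n$ is at distance $t'$ from pair $a_{t'}$.
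\end{example}

The single win is felt along the whole cycle.

\begin{lemma} \label{LeSign}
Let $f$ be self-consistent on a domain containing $P_\pi$. Let $\sigma_t \in \{-1,0,1\}$ be the sign of $f_{y_{a_t}}(P_\pi)-f_{z_{a_t}}(P_\pi)$. Then
\begin{enumerate}
\item[(a)] $\sigma_1 \neq 0$;
\item[(b)] for $2 \leq t \leq h-1$, both $1$ and $-1$ occur among $\sigma_{t-1},\sigma_t,\sigma_{t+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\sigma_0=\sigma_1$ if $n$ is even and $\sigma_0=0$ if $n$ is odd. Exchanging $y_a$ and $z_a$ for all $a$ maps the opponents of $z_{a_t}$ onto those of $y_{a_t}$. For $1 \leq t<h$, both objects have only draws, and the score differences between the two opponents of $z_{a_t}$ and their images have signs $\sigma_{t-1}$ and $\sigma_{t+1}$. If these signs are both nonnegative, then $z_{a_t}$ dominates $y_{a_t}$. If they are both nonpositive, then $y_{a_t}$ dominates $z_{a_t}$. The domination is strict unless both signs vanish. Hence, for $1 \leq t<h$,
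\begin{equation} \label{EqSign}
\sigma_{t-1}\sigma_{t+1} \geq 0 \implies \sigma_t=-\operatorname{sign}(\sigma_{t-1}+\sigma_{t+1}).
\end{equation}

We claim that $\sigma_0,\dots,\sigma_h$ contains no two consecutive zeros. If $\sigma_{t-1}=\sigma_t=0$ and $t<h$, then \eqref{EqSign} gives $\sigma_{t+1}=0$. So two consecutive zeros would lead to $\sigma_{h-1}=\sigma_h=0$. Then $y_{a_h}$ and $z_{a_h}$ have drawn against tied opponents, and have respectively won and lost against tied opponents. Thus $y_{a_h}$ strictly dominates $z_{a_h}$, contradicting $\sigma_h=0$.

Part (a) follows because $\sigma_1=0$ implies $\sigma_0=0$. If the three signs in (b) were all nonnegative or all nonpositive, \eqref{EqSign} would make all of them zero, contrary to the claim.
\end{proof}

\begin{theorem} \label{ThMain}
Let $\rho \geq 1$ and $n \geq 2\tow(2\rho+2)+2$. For every self-consistent scoring procedure $f$ on $\mathcal{C}^n$, there are objects $i,j$ and problems $P,P' \in \mathcal{C}^n$ that are $\rho$-equivalent at $\{i,j\}$ and satisfy
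\[
f_i(P)>f_j(P) \qquad \text{and} \qquad f_i(P')<f_j(P').
\]
In particular, no scoring procedure on a domain containing $\mathcal{C}^n$ satisfies both $SC$ and $IRM(\rho)$.
\end{theorem}

\begin{proof}
Suppose that $f$ is self-consistent and has no such reversal. By a \emph{$k$-tuple} we mean an increasing sequence of $k$ elements of $\{1,\dots,h\}$. If $b_1<\dots<b_{k+1}$, we say that $(b_2,\dots,b_{k+1})$ \emph{follows} $(b_1,\dots,b_k)$.

\emph{a) Signs of tuples.}
Let $\mathbf{b}=(b_1,\dots,b_{2\rho+1})$ be a tuple with middle entry $a=b_{\rho+1}$. Consider all permutations $\pi$ containing $\mathbf{b}$ as a block of consecutive entries. In each $P_\pi$, the objects at distance less than $\rho$ from pair $a$ are the members of the pairs $b_2,\dots,b_{2\rho}$. Their matches are draws against opponents determined by $\mathbf{b}$. So all these problems are $\rho$-equivalent at $\{y_a,z_a\}$. As there is no reversal, we can choose $\chi(\mathbf{b}) \in \{-1,1\}$ such that
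\[
\chi(\mathbf{b}) \bigl( f_{y_a}(P_\pi)-f_{z_a}(P_\pi) \bigr) \geq 0 \qquad \text{for all these } \pi.
\]

\emph{b) No three successive tuples have the same sign.}
Let $\mathbf{b}'$ follow $\mathbf{b}$ and let $\mathbf{b}''$ follow $\mathbf{b}'$. The three tuples are the consecutive blocks of a $(2\rho+3)$-tuple. Take a permutation $\pi$ that begins with it. If $\chi(\mathbf{b})=\chi(\mathbf{b}')=\chi(\mathbf{b}'')$, then the signs $\sigma_{\rho+1},\sigma_{\rho+2},\sigma_{\rho+3}$ of $P_\pi$ are all nonnegative or all nonpositive. This contradicts Lemma~\ref{LeSign}(b).

\emph{c) Counting.}
Call a function on $k$-tuples \emph{proper} if its values on two tuples differ whenever one follows the other. For a $(2\rho+1)$-tuple $\mathbf{b}$, let $\beta(\mathbf{b})=1$ if $\mathbf{b}$ follows some tuple of the same sign, and $\beta(\mathbf{b})=0$ otherwise. If $\mathbf{b}'$ follows $\mathbf{b}$ and has the same sign, then $\beta(\mathbf{b}')=1$, while $\beta(\mathbf{b})=0$ by part \emph{b)}. Hence $(\chi,\beta)$ is a proper function on $(2\rho+1)$-tuples with at most $4=\tow(2)$ values.

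Let $\varphi$ be a proper function on $k$-tuples, $k \geq 2$, with at most $v$ values. Then
\[
\psi(b_1,\dots,b_{k-1})=\{\varphi(b_1,\dots,b_{k-1},b): b_{k-1}<b \leq h\}
\]
has at most $2^v$ values. It is proper: for $b_1<\dots<b_k$, the value $\varphi(b_1,\dots,b_k)$ belongs to $\psi(b_1,\dots,b_{k-1})$, but not to $\psi(b_2,\dots,b_k)$.

After $2\rho$ such steps we have a proper function on $1$-tuples with at most $\tow(2\rho+2)$ values. A proper function on $1$-tuples is injective. Therefore $h \leq \tow(2\rho+2)$, contrary to the assumption on $n$.
\end{proof}

\begin{corollary} \label{CoLower}
If a scoring procedure on a domain containing $\mathcal{C}^n$ satisfies $SC$ and $IRM(\rho)$, then $\rho \geq (\log^* n-3)/2$.
\end{corollary}

\begin{proof}
Theorem~\ref{ThMain} gives $n \leq 2\tow(2\rho+2)+1 \leq \tow(2\rho+3)$.
\end{proof}

The bound on $n$ is not exact: for $\rho=1$, four objects already give an impossibility \citep{Csa19a}. With neutrality or symmetry, few objects suffice for every radius, and only one result has to be changed.

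\begin{theorem} \label{ThNeutral}
Let $\rho \geq 1$ and $n \geq 2\rho+2$. A scoring procedure on $\mathcal{R}^n$ that satisfies $SC$ and $IRR(\rho)$ is neither neutral nor symmetric. This remains true on the domain of unweighted, extremal problems whose comparison graph is a cycle through all objects.
\end{theorem}

\begin{proof}
Let $P=P_\pi$ with $\pi=(1,\dots,h)$. Obtain $P^0$ from $P$ by turning the win into a draw, and $P^-$ by reversing it. Pair $h$ is at distance $h-1 \geq \rho$ from pair $1$. By Lemma~\ref{LeSign}(a) and $IRR(\rho)$, objects $y_1$ and $z_1$ are in the same strict order in $P$, $P^0$ and $P^-$.

Symmetry would tie them in $P^0$. Neutrality would order them oppositely in $P$ and $P^-$, because exchanging $y_a$ and $z_a$ for all $a$ maps $P$ to $P^-$.
\end{proof}

\begin{corollary}
Let $k \geq 0$. Suppose that the objects are ranked by a fixed complete and transitive ordering of the vectors $(d_i,s_i,(Ms)_i,\dots,(M^k s)_i)$. This method violates self-consistency on $\mathcal{R}^n$ for every $n \geq 2k+4$.
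\end{corollary}

\begin{proof}
It is neutral and satisfies $IRM(k+1)$, so Theorem~\ref{ThNeutral} applies.
\end{proof}

The case $k=0$ contains the row sum method. The case $k=1$ contains the row sum with a Buchholz-type tie-break by the total row sum of the opponents.

\section{When is possibility restored?} \label{Sec4}

We examine three ways out: limiting the number of objects, demanding independence only of results, and letting the radius grow with the number of objects.

\subsection{Restricting the number of objects}

The bound of Theorem~\ref{ThNeutral} is exact. For $\rho=1$, the next statement corresponds to the possibility for $n \leq 3$ in \citet[Proposition~4.1]{Csa19a}. The self-consistency of least squares is known \citep{CS98}; we include the short argument because the method has to be adjusted on unconnected problems.

\begin{proposition} \label{PrLS}
If $n \leq 2\rho+1$, then some scoring procedure on $\mathcal{R}^n$ satisfies $SC$, $IRM(\rho)$, $NEU$ and $SYM$. On connected problems it gives the least squares ranking.
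\end{proposition}

\begin{proof}
Call a component \emph{large} if it has more than $\rho$ objects. There is at most one. Obtain $f$ from the least squares scores $q$ by adding $1+\max_k q_k-\min_k q_k$ on the large component, which places it above all other objects. Then $Lf=s$, and the procedure is neutral and symmetric.

Let $i$ dominate $j$, and put $d=d_i=d_j$. If $d=0$, the domination is not strict and $f_i=f_j=0$. Otherwise consider
\[
d(f_i-f_j)=s_i-s_j+\sum_{k \in N}(m_{ik}-m_{jk})f_k.
\]
By Lemma~\ref{LeDom} and \eqref{EqAbel}, the right-hand side is nonnegative, and it is positive if the domination is strict. This proves $SC$.

Let $P$ and $P'$ be $\rho$-equivalent at $\{i,j\}$, $i \neq j$. Denote by $\Lambda_t$ the set of objects at distance $t$ from $\{i,j\}$. Since $|\Lambda_0|=2$ and $n \leq 2\rho+1$, there is a $t \in \{1,\dots,\rho\}$ with $|\Lambda_t| \leq 1$. Let $W=\Lambda_0 \cup \dots \cup \Lambda_{t-1}$, and let $H$ be the subgraph induced by $W \cup \Lambda_t$. Each edge of $H$ meets $W$, so $H$ is the same in both problems. A simple path from $i$ to $j$ cannot leave $H$, as it would visit $\Lambda_t$ twice. Hence $i$ and $j$ are connected in both problems or in neither.

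\emph{a) They are connected.}
The vector $u=f(P)-f(P')$ satisfies $\sum_\ell m_{k\ell}(u_k-u_\ell)=0$ for all $k \in W$. Suppose that $u$ is not constant on the component of $H$ containing $i$ and $j$. In this component, some maximizer of $u$ has a neighbour with a smaller value, and some minimizer has a neighbour with a larger value. Neither can belong to $W$, which contradicts $|\Lambda_t| \leq 1$. So $u_i=u_j$, and $f_i-f_j$ is the same in both problems.

\emph{b) They are not connected.}
The component of $i$ is large if and only if more than $\rho$ objects are within distance $\rho$ of $i$. This is the same in both problems, and likewise for $j$. If one of the two objects is in a large component, it is ranked higher in both problems. Otherwise all members of their components are at distance less than $\rho$ from $\{i,j\}$, so $f_i$ and $f_j$ do not change.
\end{proof}

\subsection{Weakening to independence of remote results}

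We now construct self-consistent procedures in two stages. The objects are first ranked by the schedule alone, and the results only break the remaining ties.

\begin{definition}
Fix a matches matrix $M$. A ranking $\succeq$ is
\begin{itemize}
\item \emph{supported} if, whenever $i \succ j$ and $d_i=d_j$, it has an upper set $U$ with $m(i,U)>m(j,U)$;
\item \emph{settled} if, whenever $i \sim j$, we have $d_i=d_j$ and $m_{ik}=m_{jk}$ for all $k \not\sim i$, and moreover $m_{ik}=m_{jk}$ for all $k \in N$ if $m_{ij}=0$.
\end{itemize}
\end{definition}

The classes of a settled ranking are macrovertices in the sense of \citet{Che94}: their members have the same number of matches against any outside object. On such a class $Q$, with common number of comparisons $d$, define $x$ by
\begin{equation} \label{EqTie}
(1+d)x_i-\sum_{k \in Q} m_{ik}x_k=s_i \qquad (i \in Q).
\end{equation}
This is a version of Chebotarev's generalized row sum, restricted to $Q$. The system is strictly diagonally dominant, so its solution is unique. The \emph{completion} of the ranking is the refinement that orders each class by decreasing $x$.

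\begin{lemma} \label{LeComplete}
Suppose that a supported and settled ranking is assigned to each matches matrix occurring in a domain. The procedure given by the completions satisfies $SC$ and $IRR(2)$.
\end{lemma}

\begin{proof}
Let $\succeq$ be the ranking assigned to $M$, and let $f$ represent its completion. Suppose that $i$ dominates $j$. Since $\succeq$ is supported and its upper sets are upper sets for $f$, Lemma~\ref{LeDom} excludes $j \succ i$. If $i \succ j$, then $f_i>f_j$. It remains to consider $i$ and $j$ in the same class $Q$. The numbers $w_k=m_{ik}-m_{jk}$ vanish outside $Q$ and sum to zero, and \eqref{EqTie} gives
\begin{equation} \label{EqDiff}
(1+d)(x_i-x_j)=s_i-s_j+\sum_{k \in Q} w_k x_k.
\end{equation}
The intersections of $Q$ with the upper sets for $f$ are exactly the sets $\{k \in Q: x_k \geq \theta\}$, $\theta \in \mathbb{R}$. By Lemma~\ref{LeDom} and \eqref{EqAbel}, the right-hand side of \eqref{EqDiff} is nonnegative, and it is positive if the domination is strict. This proves $SC$.

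For $IRR(2)$, fix $M$ and two objects $i,j$. If they are in different classes, their order does not depend on $R$. Let both be in the class $Q$. If $m_{ij}=0$, then $w=0$, so by \eqref{EqDiff} their order is that of $s_i$ and $s_j$. If $m_{ij}>0$, every other $k \in Q$ is an opponent of $i$ or $j$, because $m_{ki}=0$ implies $m_{kj}=m_{ij}>0$. Then \eqref{EqTie} involves only the results of objects at distance at most one from $\{i,j\}$.
\end{proof}

Supported and settled rankings will be obtained by refinement. We start from an initial ranking, whose classes are called \emph{cells}. Let $\succeq$ be a refinement of it. We call $\succeq$ \emph{even} if $i \sim j$ implies $m(i,C)=m(j,C)$ for every cell $C$. A \emph{top part} of a cell under $\succeq$ is its intersection with an upper set of $\succeq$.

\begin{definition}
Let $W$ be a union of cells. A refinement $\succeq'$ of $\succeq$ is \emph{$W$-admissible} if, whenever $i \sim j$ and $i \succ' j$, we have $i,j \in W$ and $m(i,V)>m(j,V)$ for some top part $V$, under $\succeq'$, of a cell in $W$. It is \emph{$W$-maximal} if it has the largest number of classes among the $W$-admissible refinements.
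\end{definition}

A $W$-maximal refinement exists, since $\succeq$ itself is $W$-admissible. Both notions involve only the entries of $M$ within $W$ and the order inside the cells of $W$.

\begin{lemma} \label{LeRefine}
Let $\succeq$ be supported and even, and let $\succeq'$ be a $W$-maximal refinement of it. Then $\succeq'$ is supported and even. Furthermore, if $i,j \in W$ and $i \sim' j$, then $m_{ik}=m_{jk}$ for all $k \in W$ with $k \not\sim' i$, and for all $k \in W$ if $m_{ij}=0$.
\end{lemma}

\begin{proof}
Evenness is inherited by refinements, and the old strict relations keep their supporting upper sets. For a new relation $i \succ' j$, add to the top part $V$ all cells above its cell. This gives an upper set $U$ of $\succeq'$, and $m(i,U)>m(j,U)$ because $\succeq$ is even. So $\succeq'$ is supported.

Top parts remain top parts after a refinement. Hence, by maximality, $\succeq'$ has no $W$-admissible refinement other than itself. In the rest of the proof, classes are those of $\succeq'$. Fix two classes $Q,Q' \subseteq W$, possibly equal.

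\emph{a) The number $m(i,Q')$ is constant over $i \in Q$.}
Let $V$ be a top part of a cell in $W$. If $m(i,V)$ were not constant on $Q$, ordering $Q$ by decreasing $m(i,V)$ would be a further $W$-admissible refinement. The claim follows because $Q'$ is the difference of two nested top parts. Note that it holds for any two classes in $W$.

\emph{b) A matrix inequality.}
Let $A$ be the symmetric matrix that equals $M$ on $(Q \times Q') \cup (Q' \times Q)$ and is zero elsewhere. Let $\Pi$ be the orthogonal projection of $\mathbb{R}^n$ that subtracts from a vector its mean on each class. We claim that $B=\Pi A \Pi$ is negative semidefinite.

Otherwise $Bu=\lambda u$ for some $\lambda>0$ and $u \neq 0$. Then $\Pi u=u$ and $u$ vanishes outside $Q \cup Q'$, so $u$ is not constant on at least one of $Q$ and $Q'$. Refine $\succeq'$ by ordering these classes by decreasing $u$. If $i,j \in Q$ and $u_i>u_j$, then
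\[
0<\lambda(u_i-u_j)=(Au)_i-(Au)_j=\sum_{k \in Q'}(m_{ik}-m_{jk})u_k.
\]
The coefficients sum to zero by \emph{a)}. By \eqref{EqAbel}, some set $V=\{k \in Q': u_k \geq \theta\}$ has $m(i,V)>m(j,V)$. Add to $V$ the classes above $Q'$ in its cell. The inequality is preserved by \emph{a)}, and the enlarged set is a top part under the refined ranking. The same argument applies to $i,j \in Q'$. We have found a further $W$-admissible refinement, a contradiction.

\emph{c) Conclusion.}
Let $i,j \in Q$ be different, and assume that $Q \neq Q'$ or $m_{ij}=0$. Let $v=e_i-e_j$ be the difference of the corresponding unit vectors. Then $\Pi v=v$ and $v^\top Bv=-2A_{ij}=0$. Since $B$ is semidefinite, $\Pi Av=Bv=0$. Thus $(Av)_k=m_{ik}-m_{jk}$ is constant over $k \in Q'$. Its sum over $Q'$ is zero by \emph{a)}, so $m_{ik}=m_{jk}$ for all $k \in Q'$.
\end{proof}

\begin{theorem} \label{ThResults}
For every $n$, some scoring procedure on $\mathcal{R}^n$ satisfies $SC$ and $IRR(2)$.
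\end{theorem}

\begin{proof}
For each $M$, take $N$ as the only cell and rank the objects by $d_i$. This ranking is supported and even. By Lemma~\ref{LeRefine}, an $N$-maximal refinement is supported and settled. Choose one for each $M$ and apply Lemma~\ref{LeComplete}.
\end{proof}

The proof of \citet[Theorem~3.1]{Csa19a} changes one result on a fixed schedule, and it is not affected by adding isolated objects. It therefore shows that $SC$ and $IRR(1)$ are incompatible on $\mathcal{R}^n$ for all $n \geq 4$. By Theorem~\ref{ThResults}, no argument of that kind can work for a larger radius: the changes of schedule in Theorem~\ref{ThMain} are necessary.

\subsection{Letting the radius grow}

The ranking used in Theorem~\ref{ThResults} may depend on the whole schedule. We now build such a ranking from a small part of the schedule around each object.

A \emph{labelling} assigns a value to each object in each problem of a domain. It is \emph{$t$-local} if the value of $i$ is the same in any two problems of the domain that are $t$-equivalent at $\{i\}$. The definition gives the following rule.
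\begin{itemize}
\item[($*$)] If the value of $i$ in a new labelling is determined by $t$-local labels and by the rows of $M$ and $R$ of the objects within distance $b$ of $i$, then the new labelling is $(t+b)$-local.
\end{itemize}
Indeed, problems that are $(t+b)$-equivalent at $\{i\}$ are $t$-equivalent at $\{k\}$ whenever $\dist(i,k) \leq b$.

We use two results on graphs with vertex set $\{1,\dots,n\}$. A colouring is computed \emph{in $t$ rounds} by a deterministic algorithm in the LOCAL model if the colour of each vertex is a fixed function of $n$ and of the names and neighbour lists of the vertices within distance $t$ of it.
\begin{itemize}
\item \citet{Lin92}: graphs of maximum degree at most $\Delta$ can be properly coloured with $O(\Delta^2)$ colours in $O(\log^* n)$ rounds.
\item \citet[Theorem~2.3]{RG20}: all graphs can be coloured with $O(\log n)$ colours in $O(\log^7 n)$ rounds so that any two vertices joined by a monochromatic path are at distance $O(\log^3 n)$ in the graph.
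\end{itemize}

The next lemma provides a supported initial ranking with small cells. A \emph{set of centres} is a set $S$ of non-isolated objects, at pairwise distance at least $6$, such that $\delta(i)=\dist(i,S) \leq 5$ for each non-isolated $i$. For such an $i$, let $c(i)$ be the smallest of the centres nearest to $i$. Define its \emph{tier} by
\[
\tau(i)=
\begin{cases}
0 & \text{if $\delta(i) \leq 2$ and $\delta(k) \leq 2$ for all opponents $k$ of $i$,}\\
\delta(i)-1 & \text{otherwise.}
\end{cases}
\]
Objects with $\delta \leq 1$ have tier $0$. Tiers $0$ and $1$ together consist of the objects with $\delta \leq 2$.

\begin{lemma} \label{LeCells}
Rank the non-isolated objects lexicographically by $(\tau(i),c(i))$, smaller pairs being higher, and put the isolated objects in one class at the bottom. This ranking is supported. Any two tied non-isolated objects are at distance at most $10$.
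\end{lemma}

\begin{proof}
The last statement holds because $\dist(i,c(i)) \leq 5$. We claim that the highest class containing an opponent of a non-isolated object $i$ is
\begin{equation} \label{EqBest}
\bigl( \max\{\tau(i)-1,0\},\, c(i) \bigr).
\end{equation}
Suppose first that $\delta(i) \leq 2$. Then $i$ has an opponent within distance one of $c(i)$, and this opponent is in the class $(0,c(i))$. For any opponent $k$ of tier $0$, we have $\dist(c(k),c(i)) \leq 2+1+2$, so $c(k)=c(i)$.

Suppose now that $\delta(i) \geq 3$. Then $i$ has no opponent of tier $0$. Its opponents of smallest tier are those with $\delta(k)=\delta(i)-1$, and their tier is $\tau(i)-1$. Every centre nearest to such a $k$ is also nearest to $i$, so $c(k) \geq c(i)$. Equality holds for the next object on a shortest path from $i$ to $c(i)$. The claim is proved.

Let $i \succ j$ and $d_i=d_j$, so that neither is isolated. If $\tau(i)=0$ and $\tau(j)=1$, the upper set $U=\{k: \delta(k) \leq 2\}$ gives $m(i,U)=d_i>m(j,U)$. In every other case, \eqref{EqBest} shows that some opponent $k$ of $i$ is strictly above all opponents of $j$. Then $U=\{\ell: \ell \succeq k\}$ gives $m(i,U)>0=m(j,U)$.
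\end{proof}

\begin{theorem} \label{ThUpper}
There is a scoring procedure satisfying $SC$, $IRR(2)$ and $IRM(\rho)$
\begin{enumerate}
\item[(a)] on $\mathcal{R}^n_\Delta$ with $\rho=O(\log^* n)$, where $\Delta \geq 2$ and the implied constant depends only on $\Delta$;
\item[(b)] on $\mathcal{R}^n$ with $\rho=O(\log^7 n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G^{12}$ join two different objects if their distance in $G$ is at most $12$. In case (a), its degrees are bounded in terms of $\Delta$. Colour $G^{12}$ by the algorithm of Linial in case (a), and by that of Rozho\v{n} and Ghaffari in case (b). A \emph{cluster} is a component of the subgraph of $G^{12}$ induced by one colour. Different clusters of the same colour are at distance more than $12$ in $G$. The colouring is $T$-local and has colours $1,\dots,K$, and the members of a cluster are at distance at most $D$ in $G$, where
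\[
\begin{array}{llll}
\text{(a)} & T=O(\log^* n), & K=O(1), & D=0;\\
\text{(b)} & T=O(\log^7 n), & K=O(\log n), & D=O(\log^3 n).
\end{array}
\]

\emph{a) The construction.}
The isolated objects form the lowest cell, which is never refined. The following steps concern the other objects and use only $M$.
\begin{enumerate}
\item Take the colours in turn. In each cluster of the current colour, scan the objects in increasing order, and select an object if no previously selected object is within distance $5$. Clusters of the same colour do not interfere with each other. The selected objects form a set of centres.

\item Take the ranking of Lemma~\ref{LeCells}. Its classes $C_1 \succ C_2 \succ \cdots$ are the cells.

\item Refine each cell lexicographically by $(m(i,C_1),m(i,C_2),\dots)$, larger vectors being higher. The result is even. It is supported, because a tie first broken at $C_p$ is supported by the upper set $C_1 \cup \dots \cup C_p$.

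\item For a cluster $Z$, let $W(Z)$ be the union of the cells containing a member of $Z$ or an opponent of a member of $Z$. Take the colours in turn, and pass to a $W(Z)$-maximal refinement for each cluster $Z$ of the current colour. If $W(Z)$ and $W(Z')$ share a cell, then $\dist(Z,Z') \leq 1+10+1$. So the sets $W(Z)$ belonging to one colour are disjoint, and their refinements can be made independently.

\item For each cell $C$, pass to a $C$-maximal refinement. These refinements are also independent of each other.
\end{enumerate}
The \emph{position} of an object is the number of objects strictly above it in its cell. Whenever there are several $W$-maximal refinements, we choose the one whose vector of positions on $W$ is lexicographically smallest.

\emph{b) Self-consistency and $IRR(2)$.}
By Lemma~\ref{LeRefine}, the final ranking is supported and even. We check that it is settled. This is clear for isolated objects, so let $i \sim j$ be non-isolated objects in a cell $C$. Evenness gives $d_i=d_j$.

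Let $k \notin C$. If $k$ is an opponent of neither, then $m_{ik}=m_{jk}=0$. If $k$ is an opponent of $i$, say, then $i,j,k \in W(Z)$ for the cluster $Z$ of $i$. Objects $i$ and $j$ were still tied after $Z$ had been processed in Step~4, so $m_{ik}=m_{jk}$ by Lemma~\ref{LeRefine}. For $k \in C$, the required equalities follow from Step~5 and the same lemma.

Let $f$ be the completion. It satisfies $SC$ and $IRR(2)$ by Lemma~\ref{LeComplete}.

\emph{c) The radius.}
Record for each object its colour, whether it is a centre, and, once they are defined, its pair $(\tau,c)$, its current position and its value $x$ from \eqref{EqTie}. These labels are produced from the colouring in $2K+4$ stages: $K$ each in Steps~1 and~4, one each in Steps~2, 3 and~5, and one for solving \eqref{EqTie}.

In every stage, the new label of $i$ is determined by the rows and the old labels of the objects within distance $D+23$. In Step~4, a cluster $Z$ with $i \in W(Z)$ has a member within distance $11$ of $i$. Hence $Z$ lies within distance $D+11$, it can be recognized from the colours within distance $D+23$, and $W(Z)$ lies within distance $D+22$. In Step~1, distance $D+12$ is enough. In the other stages, distance $11$ is enough.

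By ($*$), the final labels are $\rho$-local for
\[
\rho=T+(2K+4)(D+23).
\]
The order of $i$ and $j$ under $f$ is determined by whether they are isolated and by their final labels. Problems that are $\rho$-equivalent at $\{i,j\}$ are $\rho$-equivalent at $\{i\}$ and at $\{j\}$. Therefore $f$ satisfies $IRM(\rho)$, and the values of $T$, $K$ and $D$ give both bounds.
\end{proof}

\begin{corollary} \label{CoTheta}
For every fixed $\Delta \geq 2$, the smallest $\rho$ for which $SC$ and $IRM(\rho)$ are compatible on $\mathcal{R}^n_\Delta$ is $\Theta(\log^* n)$.
\end{corollary}

\begin{proof}
Combine Corollary~\ref{CoLower} with Theorem~\ref{ThUpper}(a).
\end{proof}

\section{Conclusions} \label{Sec5}

\begin{table}[htbp]
\centering
\caption{The smallest radius compatible with self-consistency ($n \geq 4$)}
\label{Table1}
\medskip
\small
\begin{tabular}{llll}
\toprule
Axioms besides $SC$ & Domain & Smallest $\rho$ & Source \\
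\midrule
$IRM(\rho)$ & $\mathcal{R}^n$ & at least $(\log^* n-3)/2$, & Corollary~\ref{CoLower} \\
 & & at most $O(\log^7 n)$ & Theorem~\ref{ThUpper} \\
\addlinespace
$IRM(\rho)$ & $\mathcal{R}^n_\Delta$, fixed $\Delta \geq 2$ & $\Theta(\log^* n)$ & Corollary~\ref{CoTheta} \\
\addlinespace
$IRR(\rho)$ & $\mathcal{R}^n$ & $2$ & \citet{Csa19a}, \\
 & & & Theorem~\ref{ThResults} \\
\addlinespace
$IRM(\rho)$ or $IRR(\rho)$, & $\mathcal{R}^n$ & $\lfloor n/2 \rfloor$ & Theorem~\ref{ThNeutral}, \\
with $NEU$ or $SYM$ & & & Proposition~\ref{PrLS} \\
\bottomrule
\end{tabular}
\end{table}

The conflict between self-consistency and independence is not caused by drawing the line between relevant and irrelevant matches too close to the two objects. By Theorem~\ref{ThMain}, it returns at every fixed distance once there are enough objects. Table~\ref{Table1} collects the radii that are needed.

The procedures of Theorems~\ref{ThResults} and~\ref{ThUpper} rank mostly by names and by the schedule. They mark the limits of the impossibility and are not meant for use. For applications, the relevant entry of the table is the last one: a neutral and self-consistent method must sometimes let the order of two objects depend on a match at distance $\lfloor n/2 \rfloor-1$ from them.

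One gap remains. When the number of opponents is unbounded and neither neutrality nor symmetry is assumed, we have not determined the order of the smallest radius in $IRM(\rho)$. It lies between $\log^* n$ and $\log^7 n$.

\end{document}
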